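\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\HK}{\mathcal H_K}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\newcommand{\RR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Kt}{\widetilde K}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{Exact Minimax Optimality of Robust Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regression over a reproducing kernel Hilbert space (RKHS) when the noise is symmetric, need not have any moments, and has a law that an adversary may change with the input and with the past. We determine the minimax risk, including its constant, in the mean square distance and in the RKHS norm. It is Pinsker's bound, with the noise variance replaced by the reciprocal of Huber's least Fisher information. We attain it by a one-pass algorithm that learns its loss function online. The algorithm is not told the class of noise laws, and it is asymptotically exactly minimax over all convex compact classes and all their contamination neighbourhoods simultaneously. In particular, it is fully efficient under Gaussian noise and optimally robust at every contamination level. The main tool is a closed-form rule which calibrates an input-dependent mixture of non-convex losses, so that it acts like least squares with the smallest possible variance.
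\end{abstract}

{\bf Keywords and Phrases:} Online learning, Robust regression, Pinsker bound, Fisher information, Reproducing kernel Hilbert space

{\bf Mathematics Subject Classification:} 62G08, 62G35, 62C20, 68Q32, 62L20

\section{Introduction}

An online kernel method reads each observation once and adds one term to a kernel expansion. To protect it against outliers, one replaces the least squares loss by a loss with bounded derivative. Guo, Christmann and Shi \cite{GCS} analysed the recursion
\begin{equation}\label{gcs}
f_{t+1}=f_t-\eta\,\psi\big(f_t(x_t)-y_t\big)K_{x_t},\qquad \psi(u)=u\,W'(u^2/\sigma^2),
\end{equation}
where $K$ is a kernel, $W$ a windowing function and $\sigma$ a scale. They proved optimal rates when the outputs are bounded and $\sigma$ grows like a power of the sample size $T$. In that regime \eqref{gcs} is a small perturbation of least squares, and every window attains the same rate. Two questions remain. Which loss should be used when the noise really is contaminated? And does an online learner then lose anything against the best of all estimators?

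These are questions about constants. For a single location parameter, Huber \cite{Huber64} showed that the minimax asymptotic variance over a contamination neighbourhood is the reciprocal of the least Fisher information in it. For a function observed in Gaussian white noise, Pinsker \cite{Pinsker} found the exact minimax risk over an ellipsoid. We join the two theories in the following online model.

Let $\PP$ be a set of symmetric probability laws on $\mathbb R$, and let $\FF_{t-1}$ be the history before round $t$. We observe
\begin{equation}\label{model}
y_t=f_\rho(x_t)+\xi_t,\qquad t=1,\dots,T,
\end{equation}
where $x_t$ is independent of $\FF_{t-1}$ and has an unknown law $\rho_{\mathcal X}$. We call $(\xi_t)$ a \emph{$\PP$-noise} if the law of $\xi_t$ given $\FF_{t-1}$ and $x_t=x$ is some $F_{t,x}\in\PP$. The dependence of $F_{t,x}$ on the history and on $x$ is only required to be measurable. The target $f_\rho$ is the conditional centre of symmetry, and so it is the conditional mean whenever the mean exists.

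Our losses are mixed from a \emph{dictionary} $\DD=(\psi_j)_{j\ge1}$ of loss derivatives. Each $\psi_j$ is odd and differentiable, and $\psi_j'(u)\to0$ as $|u|\to\infty$. We require that $|\psi_j|$, $|\psi_j'|$ and the Lipschitz constant of $\psi_j'$ are at most $j$. If these quantities are finite, this is arranged by inserting zeros into the sequence. The Fair, Cauchy, Welsch, Geman--McClure and Tukey losses, with all rational scales and multiples, give one example. We call $\DD$ \emph{complete} if every odd function in $C_c^\infty(\mathbb R)$ is a $C^1$-uniform limit of its elements. Such dictionaries exist by separability. Put
\begin{equation}\label{info}
q_j=2\psi_j'-\psi_j^2,\qquad I_\DD(\PP)=\sup_j\,\inf_{F\in\PP}\int q_j\,dF .
\end{equation}

To see what a loss has to achieve, let $f_0$ be a preliminary estimate and $\Psi$ an odd function. At the residual $u_t=f_0(x_t)-y_t$, Taylor's formula gives, to first order,
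\[
f_0(x_t)-\Psi(u_t)\approx f_\rho(x_t)+\Psi(\xi_t)+\big(1-\Psi'(u_t)\big)(f_0-f_\rho)(x_t).
\]
The left side can serve as a least squares response if $\Psi'$ averages to one, and its variance is the average of $\Psi^2$. Both averages must be controlled on every part of the input space that the kernel can resolve. The laws $F_{t,x}$ cannot be estimated, since each of them produces at most one observation. The following rule controls the averages directly.

\begin{definition}[Online choice of the loss]\label{def:rule}
Let a function $f_0$, a positive semi-definite kernel $\Kt$, an integer $m$ and a number $\Omega\ge1$ be given. Keep functions $A,B,U_1,\dots,U_m$, all initially zero. Round $t$ has two parts.
\begin{enumerate}
\item On seeing $x_t$, let $(\pi_{t,j})_{j\le m}$ be the probability vector proportional to $(U_j(x_t)_+)_{j\le m}$, or the uniform vector if all these numbers vanish. Let $\omega_t$ be the smallest $\omega\in[0,\Omega]$ with $A(x_t)+\omega B(x_t)\ge0$, or $\omega_t=\Omega$ if there is none. Use the loss derivative
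\[
\Psi_t=\omega_t\sum_{j\le m}\pi_{t,j}\psi_j .
\]
\item On seeing $y_t$, put $u_t=f_0(x_t)-y_t$ and
\[
a_t=\Psi_t'(u_t)-1,\qquad b_{t,j}=\omega_t^2\Big(q_j(u_t)-\sum_{i\le m}\pi_{t,i}q_i(u_t)\Big).
\]
Let $\tilde a_t=(a_t)_+$ if $\omega_t=\Omega$, and $\tilde a_t=a_t$ otherwise. Let $\tilde b_{t,j}=(b_{t,j})_+$ if $U_j(x_t)\le0$, and $\tilde b_{t,j}=b_{t,j}$ otherwise. Update
\[
A\leftarrow A+\tilde a_t\Kt_{x_t},\qquad B\leftarrow B+\omega_t\tilde a_t\Kt_{x_t},\qquad U_j\leftarrow U_j+\tilde b_{t,j}\Kt_{x_t}.
\]
\end{enumerate}
\end{definition}

Thus $\pi_t$ selects the window and the scale at the current input, and $\omega_t$ is a local step size. The rule makes no reference to $\PP$. We show that it nevertheless produces the variance $1/I_\DD(\PP)$ or less, for every $\PP$ at once, and that this leads to the exact minimax risk.

Section \ref{sec:main} describes the estimator and states the theorems. Section \ref{sec:related} compares them with earlier work. Section \ref{sec:prelim} analyses Definition \ref{def:rule} and derives an error decomposition, and Section \ref{sec:proofs} completes the proofs.

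\section{Main Results}\label{sec:main}

Let $\mathcal X$ be a measurable space. Let $K$ be a measurable positive semi-definite kernel on $\mathcal X$ with separable RKHS $(\HK,\|\cdot\|_K)$, normalized so that $K(x,x)\le1$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_{\mathcal X}}$ and $Lg=\int g(x)K_x\,d\rho_{\mathcal X}(x)$. Then $\langle Lg,f\rangle_K=\langle g,f\rangle_\rho$ for $f\in\HK$.

Let $1\ge\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L$, with eigenfunctions $\phi_k\in\HK$ orthonormal in $L^2_{\rho_{\mathcal X}}$. After discarding a null set of inputs, we may assume that $(\sqrt{\lambda_k}\phi_k)$ is an orthonormal basis of $\HK$. We measure errors by
\[
\|f\|_\gamma^2=\sum_k\lambda_k^{-2\gamma}\langle f,\phi_k\rangle_\rho^2,\qquad\gamma\in\{0,\tfrac12\},
\]
so that $\|\cdot\|_0=\|\cdot\|_\rho$ and $\|\cdot\|_{1/2}=\|\cdot\|_K$.

\begin{assumption}\label{ass:source}
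For some $r>\frac12$ and $R>0$, the target belongs to $\Theta=\{L^rg:\|g\|_\rho\le R\}$.
\end{assumption}

\begin{assumption}\label{ass:capacity}
For some $0<\beta<1$, we have $\lambda_k\asymp k^{-1/\beta}$.
\end{assumption}

Nothing is assumed about the eigenfunctions. For $v>0$, define $\mu=\mu(v)$, the weights $s_k$ and \emph{Pinsker's bound} $\RR_\gamma(v)$ by
\begin{equation}\label{pinsker}
s_k=\Big(1-(\mu/\lambda_k)^{r-\gamma}\Big)_+,\qquad
v\sum_k\lambda_k^{-2r}\frac{s_k}{1-s_k}=R^2,\qquad
\RR_\gamma(v)=v\sum_k\lambda_k^{-2\gamma}s_k .
\end{equation}
If $\lambda_k\sim c_0k^{-1/\beta}$, replacing the sums by integrals gives, as $v\to0$,
\begin{equation}\label{explicit}
\RR_\gamma(v)\sim\frac{2r+\beta}{2\gamma+\beta}\,R^2\left(\frac{\beta(r-\gamma)\,c_0^\beta\,v}{(2r+\beta)(r+\gamma+\beta)R^2}\right)^{\frac{2r-2\gamma}{2r+\beta}}.
\end{equation}

We now describe the estimator. Let $\nu$ be the smallest positive number among $r-\frac12$, $\frac\beta2$ and $r+\frac\beta2-1$. For large $T$ put
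\[
\tau=T^{\frac1{2r+\beta}},\qquad m=\lceil\log T\rceil,\qquad n=\lfloor T/m^4\rfloor,\qquad\eta=\tau/n,\qquad\Omega=\tau^{\nu(1-\beta)/6}.
\]
Given a bounded function $h$ and $G\in\HK$, the \emph{smoothing recursion} reads new inputs $x_0',x_1',\dots$ from the stream and computes
\begin{equation}\label{smoother}
g_0=0,\qquad g_{t+1}=g_t-\eta\big[(g_t-h)(x_t')K_{x_t'}+G\big],\qquad
g^{(j)}[h,G]=\frac1n\sum_{t=jn}^{(j+1)n-1}g_t .
\end{equation}
Let $\clip_b$ denote truncation to $[-b,b]$.

\begin{definition}[The estimator]\label{def:est}
The stream is read in three consecutive stages.
\begin{enumerate}
\item \emph{Pilot.} Put $h_0=0$. For $i=1,\dots,m^2$, let $h=\clip_m h_{i-1}$, let $G$ be the average of $\clip_{3m}(h(x_t)-y_t)K_{x_t}$ over $n$ new rounds, and compute $h_i=g^{(1)}[h,G]$ from $2n$ further inputs. Put $f_0=h_{m^2}$.
\item \emph{Main stage.} Let $\widehat L=0$ if $2r+\beta>2$, and $\widehat L=\frac1n\sum_{t\le n}K_{x_t}\otimes K_{x_t}$ otherwise. Run Definition \ref{def:rule} for $T'=T-(3m^2+m+1)n$ rounds with
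\[
\Kt(x,x')=\big\langle K_x,(\widehat L+\tau^{-1})^{-1}K_{x'}\big\rangle_K^2 .
\]
Draw an independent uniform sign $\varsigma_t$ at the end of each round, and accumulate
\[
G=\frac1{T'}\sum_t\Psi_t(u_t)K_{x_t},\qquad G^\circ=\frac1{T'}\sum_t\varsigma_t\Psi_t(u_t)K_{x_t}.
\]
\item \emph{Shrinkage.} From the last $(m+1)n$ inputs compute $f_j=g^{(j)}[f_0,G]$ and $f_j^\circ=g^{(j)}[0,G^\circ]$ for $1\le j\le m$. For $c\in\mathbb R^m$ write $f_c=\sum_jc_jf_j$ and $f_c^\circ=\sum_jc_jf_j^\circ$. Output $\hat f=f_{\hat c}$, where $\hat c$ minimizes
\begin{equation}\label{criterion}
(f_c-f_m,f_c-f_m)+2(f_c^\circ,f_m^\circ)
\quad\text{over}\quad
\mathcal C=\Big\{c:\sum_jc_j=1,\ \sum_j|c_j|\le m\Big\}.
\end{equation}
Here $(\cdot,\cdot)$ is $\langle\cdot,\cdot\rangle_K$ if $\gamma=\frac12$, and the empirical inner product on the last $n$ inputs if $\gamma=0$.
\end{enumerate}
\end{definition}

The main stage takes $(1-o(1))T$ rounds. The estimator depends only on $K,\DD,T,r,\beta$ and $\gamma$. It does not use $\PP$, $R$, $\rho_{\mathcal X}$ or the eigenpairs of $L$.

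Below, $\sup_{\Theta,\PP}$ is the supremum over all $f_\rho\in\Theta$ and all $\PP$-noises. Our first result holds for any dictionary and any noise class.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:source} and \ref{ass:capacity} hold and let $\gamma\in\{0,\frac12\}$. For every set $\PP$ of symmetric laws and every $0<J<I_\DD(\PP)$,
\[
\sup_{\Theta,\PP}\E\|\hat f-f_\rho\|_\gamma^2\le(1+o(1))\,\RR_\gamma\Big(\frac1{JT}\Big).
\]
Moreover, for all $\iota,b>0$, the probability that $\|\hat f-f_\rho\|_\gamma^2>(1+\iota)\RR_\gamma(1/(JT))$ is $O(T^{-b})$, uniformly over $\Theta$ and all $\PP$-noises.
\end{theorem}

Suppose that $\PP=\{F\}$ and that $\DD$ is closed under rational multiples. Then $1/I_\DD(\PP)$ is the infimum over $\DD$ of the classical asymptotic variance $\int\psi^2dF/(\int\psi'dF)^2$. The bound is therefore the one for the best window at its best scale.

With a complete dictionary the bound cannot be improved. Write $I(F)=\int(p')^2/p$ for the Fisher information of a law with absolutely continuous density $p$, and $I(F)=\infty$ for other laws.

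\begin{theorem}\label{thm:minimax}
Let Assumptions \ref{ass:source} and \ref{ass:capacity} hold, let $\gamma\in\{0,\frac12\}$, and let $\DD$ be complete. Let $\PP_0$ be any convex, weakly compact set of symmetric laws, let $0\le\varepsilon<1$, and put
\[
\PP=\{(1-\varepsilon)F+\varepsilon F':F\in\PP_0,\ F'\text{ symmetric}\},\qquad I_*=\inf_{F\in\PP}I(F).
\]
Then $I_*>0$. If $I_*<\infty$, then as $T\to\infty$,
\[
\sup_{\Theta,\PP}\E\|\hat f-f_\rho\|_\gamma^2\ \sim\ \inf_{\tilde f}\,\sup_{\Theta,\PP}\E\|\tilde f-f_\rho\|_\gamma^2\ \sim\ \RR_\gamma\Big(\frac1{I_*T}\Big).
\]
The infimum is over all estimators, which may know $\PP$, $R$ and $\rho_{\mathcal X}$. The same equivalences hold if the noise is restricted to be i.i.d.\ and independent of the inputs.
\end{theorem}

So an adversary who varies the noise with the input and the past gains nothing, to first order, over i.i.d.\ draws from a least favourable law. Likewise the learner loses nothing by reading the data once, or by not knowing the class.

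For example, take $\PP_0=\{N(0,1)\}$ and let $\Phi$ be the standard normal distribution function. For $\varepsilon>0$, Huber \cite{Huber64} found that
\[
I_*=(1-\varepsilon)(2\Phi(\sigma)-1),\qquad\text{where}\quad
\frac{2\Phi'(\sigma)}\sigma-2\Phi(-\sigma)=\frac\varepsilon{1-\varepsilon}.
\]
In the situation of \eqref{explicit}, ten percent of symmetric outliers multiply the minimax risk by about $1.49^{(2r-2\gamma)/(2r+\beta)}$. Our estimator pays exactly this factor. The same estimator pays the factor $1$ under pure Gaussian noise, and the optimal factor $2^{(2r-2\gamma)/(2r+\beta)}$ under standard Cauchy noise.

Each label is used only on arrival. If $2r+\beta>2$, then $\Kt$ is a multiple of $K^2$, and the computation takes $O(T^2)$ kernel evaluations and $O(T^2\log T)$ operations, apart from the convex program \eqref{criterion} in $m$ variables. If $2r+\beta\le2$, a direct evaluation of $\Kt$ raises the cost to $O(T^3)$.

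The theorems are asymptotic. The $o(1)$ terms depend on $\PP$ and may decay slowly, and the parameters were chosen to keep the proof short.

\section{Discussion on Related Work}\label{sec:related}

The starting point is \cite{GCS}. For bounded outputs and growing $\sigma$, it gives the rate $T^{-2r/(2r+1)}\log T$ in $L^2_{\rho_{\mathcal X}}$ and, under a trace condition, the rate $T^{-(2r-1)/(2r+\beta)}$ in $\HK$. Theorem \ref{thm:minimax} gives the capacity dependent rate and the optimal constant in both norms, with a fixed fraction of gross errors and no moments. The settings are not nested. The paper \cite{GCS} treats the last iterate of \eqref{gcs} and allows asymmetric noise, whereas we combine iterates and assume symmetry. Some such assumption is necessary, because under arbitrary contamination with fixed $\varepsilon>0$ the target is not identifiable.

Later work on kernel methods with general losses or heavy tails concerns rates. Bai, Christmann and Shi \cite{BCS} obtain optimal rates, up to logarithms, for a truncated online method with general losses, using an explicit orthonormal basis. Mollenhauer et al.\ \cite{MMMG} and Wang \cite{Wang} prove optimal rates for ridge regression and random features under finite higher moments. Kalogridis \cite{Kal} treats batch estimators with general losses. Chen et al.\ \cite{CKMY} and Li and Neykov \cite{LN} allow asymmetric adversarial contamination, for which the risk does not tend to zero at fixed $\varepsilon$.

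Exact constants beyond Gaussian noise are classical for Sobolev classes on an interval. Golubev and Nussbaum \cite{GN} obtained Pinsker's bound in terms of the noise variance. Golubev \cite{Gol} and Efromovich \cite{Efr} obtained versions with the Fisher information of a regular noise model. These are the closest results to Theorem \ref{thm:minimax}, and they concern independent observations and batch estimators. Our lower bound is the van Trees argument of Belitser and Levit \cite{BL}, and we claim no novelty for its method. The contribution is the upper bound. It holds for general kernels and designs, for noise laws with no regularity in the input or in time, and for all classes simultaneously. We know of no earlier result with the last two properties, even on an interval.

In finite dimension with i.i.d.\ noise, Huber's bound is attained recursively in \cite{MM,PT}. Stone \cite{Stone} and Bickel \cite{Bickel} adapt to an unknown law by estimating its score. Feng et al.\ \cite{FKXS} learn convex losses from the score matching criterion, which is the functional in \eqref{info}. These methods use one loss for all inputs. In model \eqref{model}, a loss fitted to the pooled residuals can have zero or negative mean slope on part of the input space.

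Definition \ref{def:rule} draws on sequential prediction. The choice of $\omega_t$ is a form of defensive forecasting \cite{VTS}. The choice of $\pi_t$ is a kernel version of regret matching \cite{HM} with time selection weights \cite{BM}. Adapting to an unknown restriction on the adversary is the theme of opportunistic approachability \cite{BMS}, and predictable weights are used to debias adaptive regression in \cite{DMST}. The new step is inequality \eqref{key} below, which combines these devices with Huber's variational formula.

The remaining ingredients have standard origins. The pilot iterates pseudo-responses as in \cite{ONL}. Recursion \eqref{smoother} is a streaming variance-reduced step as in \cite{FGKS}. Criterion \eqref{criterion} is Mallows' criterion with a randomized trace \cite{Girard}.

\section{Preliminaries: Basic Estimates and Error Decomposition}\label{sec:prelim}

Fix $\PP$ and $J$ as in Theorem \ref{thm:upper}, and an index $j_0$ with
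\begin{equation}\label{j0}
\inf_{F\in\PP}\int q_{j_0}\,dF>J .
\end{equation}
Throughout, $T$ is large. Constants $C$ do not depend on $T$, on $f_\rho\in\Theta$ or on the $\PP$-noise. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(T^{-b})$ for every $b$, uniformly in $f_\rho$ and the noise. We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\iota>0$ we have $|X|\le T^\iota Y$ w.o.p. Thus $m\prec1$ and $T\prec n$. The choice of parameters gives
\begin{equation}\label{relations}
T^{-1/2}\le\tau^{-r-\nu},\qquad\tau^{1/2-r}\le\tau^{-\nu},\qquad\Omega^3=\tau^{\nu(1-\beta)/2}\le\tau^{\nu/2},
\end{equation}
and $\eta$ is bounded by a negative power of $T$. Assumption \ref{ass:capacity} gives
\begin{equation}\label{dimension}
\sum_k\min\{1,s\lambda_k\}\le Cs^\beta\qquad(s>0).
\end{equation}

Let $D=(L+\tau^{-1})^{1/2}$ on $\HK$, and introduce the mutually dual norms
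\[
\|f\|_+=\|Df\|_K=\big(\|f\|_\rho^2+\tau^{-1}\|f\|_K^2\big)^{1/2},\qquad
\|G\|_-=\|D^{-1}G\|_K=\sup_{\|f\|_+\le1}\langle G,f\rangle_K .
\]
We will use $\|f\|_\infty\le\|f\|_K\le\sqrt\tau\|f\|_+$, as well as $\|Lg\|_-\le\|g\|_\rho$ and $\|f_\rho\|_K\le R$.

Our probabilistic tool is the following consequence of \cite[Theorem 3.4]{Pinelis}. Write $\E_{t-1}$ for expectation given $\FF_{t-1}$.

\begin{lemma}\label{lem:pinelis}
Let $(d_t)$ be martingale differences in a separable Hilbert space, with $\|d_t\|\le b$ and $\sum_t\E_{t-1}\|d_t\|^2\le v^2$ almost surely. Then
\[
\mathbb P\Big(\max_s\Big\|\sum_{t\le s}d_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v^2+2bx/3}\Big).
\]
In particular, the maximum is $O_\prec(v+b)$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\Av$ denote the average over a fixed block of at least $n$ consecutive rounds. Let $\alpha_t$ be $\FF_t$-measurable with $|\alpha_t|\le b$, where $b$ is known at the start of the block. Put $z_t=D^{-1}K_{x_t}$. Then
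\begin{align}
\big\|\Av[\alpha_tK_{x_t}-\E_{t-1}(\alpha_tK_{x_t})]\big\|_-&\prec b\,\tau^{-r},\label{F1}\\
\big\|\Av[\alpha_tz_t\otimes z_t-\E_{t-1}(\alpha_tz_t\otimes z_t)]\big\|_{\rm HS}&\prec b\,\tau^{-\nu},\label{F2}
\end{align}
and the same bounds hold for all partial sums of these averages. If $Y$ is a fixed function with values in $[0,\tau]$, then
\begin{equation}\label{F3}
\Av[Y(x_t)]\prec\E Y(x_t)+1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|z_t\|_K^2\le\tau$, and $\E\|z_t\|_K^2\le C\tau^\beta$ by \eqref{dimension}. Lemma \ref{lem:pinelis} bounds the first two quantities by
\[
O_\prec\Big(b\sqrt{\tau^\beta/T}+b\sqrt\tau/T\Big)\quad\text{and}\quad O_\prec\Big(b\sqrt{\tau^{1+\beta}/T}+b\tau/T\Big).
\]
It bounds the deviation in \eqref{F3} by $O_\prec(\sqrt{\tau\E Y/T}+\tau/T)$. Now use $T=\tau^{2r+\beta}$ and \eqref{relations}.
\end{proof}

Since $g(x_t)=\langle Dg,z_t\rangle_K$, the case $\alpha_t=1$ of \eqref{F2} gives
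\begin{equation}\label{empirical}
\sup_{\|g\|_+,\|g'\|_+\le1}\big|\Av[g(x_t)g'(x_t)]-\langle g,g'\rangle_\rho\big|\prec\tau^{-\nu}.
\end{equation}

Next we show that the smoothing recursion applies a spectral filter. For $1\le j\le m$ and $0<\lambda\le1$, define $S_j$ and $H_j$ by
\begin{equation}\label{filter}
1-S_j(\lambda)=\frac1n\sum_{t=jn}^{(j+1)n-1}(1-\eta\lambda)^t=\frac{1-z}{\tau\lambda}\,z^j,\qquad z=(1-\eta\lambda)^n,\qquad H_j(\lambda)=\frac{S_j(\lambda)}\lambda .
\end{equation}
Then $0\le S_j(\lambda)\le\min\{1,(j+1)\tau\lambda\}$ and $1-S_j(\lambda)\le e^{-j\tau\lambda}$. Hence
\begin{equation}\label{filterbounds}
\|H_j(L)G\|_+\le(m+2)\|G\|_-,\qquad\|f_\rho-S_j(L)f_\rho\|_+\le Cj^{1/2-r}\tau^{-r}.
\end{equation}

\begin{lemma}\label{lem:smoother}
Let $h$ and $G$ be known before recursion \eqref{smoother} starts. Write $Lh-G=Lf+E$, where $f$ is deterministic and $\|f\|_K\le R$, and put
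\[
\Delta=\|E\|_-+\|h-f\|_\rho+\tau^{-1/2}\|h-f\|_\infty .
\]
Then, uniformly in $1\le j\le m$,
\[
\big\|g^{(j)}[h,G]-S_j(L)f-H_j(L)E\big\|_+\prec\tau^{-\nu}(\tau^{-r}+\Delta).
\]
\end{lemma}

\begin{proof}
Condition on the history before the recursion, and let all times be less than $(m+1)n$. The mean of $g_t$ is
\[
\bar g_t=f-(1-\eta L)^tf+\eta\sum_{i<t}(1-\eta L)^iE ,
\]
and its $j$th block average is $S_j(L)f+H_j(L)E$. The last term of $\bar g_t$ has $\|\cdot\|_+$-norm at most $(m+2)\Delta$. Also $\eta\sum_t\|(1-\eta L)^tf\|_\rho^2\le\|f\|_K^2$. With $\Gamma=Cm^2(1+\sqrt\tau\Delta)$ we therefore have
\[
\max_t\|\bar g_t-h\|_\infty\le\Gamma,\qquad\eta\sum_t\|\bar g_t-h\|_\rho^2\le\Gamma^2 .
\]
The difference $e_t=g_t-\bar g_t$ satisfies
\[
e_{t+1}=(1-\eta L)e_t-\eta d_t,\qquad d_t=(g_t-h)(x_t')K_{x_t'}-L(g_t-h),
\]
and the $d_t$ are martingale differences. Put $\mathcal E_t=\|e_t\|_K^2+\eta\sum_{i<t}\|e_i\|_\rho^2$, and let $t_*$ be the first time with $\mathcal E_t>\Gamma^2$. Before $t_*$ we have
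\begin{equation}\label{stopped}
\|d_t\|_K\le4\Gamma,\qquad\eta\sum_{t<t_*}\E_{t-1}\|d_t\|_K^2\le\eta\sum_{t<t_*}\|g_t-h\|_\rho^2\le4\Gamma^2 .
\end{equation}
Since $\|(1-\eta L)e\|_K^2\le\|e\|_K^2-\eta\|e\|_\rho^2$,
\[
\mathcal E_{t+1}-\mathcal E_t\le-2\eta\langle(1-\eta L)e_t,d_t\rangle_K+\eta^2\|d_t\|_K^2 .
\]
By \eqref{stopped}, the right sides for $t<t_*$ are bounded by $C\eta\Gamma^2$. Their conditional means sum to at most $4\eta\Gamma^2$, and their conditional variances sum to at most $C\eta\Gamma^4$. Lemma \ref{lem:pinelis} gives $\max_{t\le t_*}\mathcal E_t\prec\sqrt\eta\,\Gamma^2$. So w.o.p.\ the time $t_*$ is never reached.

The $j$th block average of $e_t$ equals $-\frac1n\sum_iB_i(L)d_i$, where the $B_i$ are deterministic and $0\le B_i(\lambda)\le\min\{\tau,1/\lambda\}$. Thus $\|DB_i(L)\|\le\sqrt{2\tau}$. By \eqref{stopped} and Lemma \ref{lem:pinelis}, the $\|\cdot\|_+$-norm of this average is $O_\prec(\Gamma/\sqrt n+\Gamma\sqrt\tau/n)$. The claim follows from \eqref{relations}.
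\end{proof}

The pilot has the optimal rate in both norms, up to a factor smaller than every power of $T$.

\begin{proposition}\label{prop:pilot}
The error $\delta=f_0-f_\rho$ satisfies $\|\delta\|_+\prec\tau^{-r}$. In particular, $\|\delta\|_\infty\prec\tau^{-\nu}$.
\end{proposition}

\begin{proof}
Choose $M_0$ with $q_{j_0}\le J/2$ outside $[-M_0,M_0]$. Since $q_{j_0}\le2j_0$, condition \eqref{j0} gives $F([-M_0,M_0])\ge p_0:=J/(4j_0)$ for all $F\in\PP$. Let $m\ge\max\{M_0,R\}$. For $F\in\PP$, the function $u\mapsto\int\clip_{3m}(u-\xi)\,dF(\xi)$ vanishes at zero and has slope in $[p_0,1]$ on $[-2m,2m]$.

Put $\Delta_i=\max\{\|h_i-f_\rho\|_\rho,(2\tau)^{-1/2}\|h_i-f_\rho\|_K\}$ and consider step $i$. The clipped function $h$ satisfies $|h-f_\rho|\le\min\{2m,|h_{i-1}-f_\rho|\}$. So the random function
\[
w(x)=(h-f_\rho)(x)-\Av\int\clip_{3m}\big((h-f_\rho)(x)-\xi\big)\,dF_{t,x}(\xi)
\]
obeys $\|w\|_\rho\le(1-p_0)\Delta_{i-1}$, however the laws $F_{t,x}$ are chosen. By \eqref{F1},
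\[
Lh-G=Lf_\rho+Lw+E',\qquad\|E'\|_-\prec\tau^{-r}.
\]
We have $\|S_1(L)w\|_\rho\le\|w\|_\rho$ and $\|S_1(L)w\|_K\le\sqrt{2\tau}\|w\|_\rho$. Lemma \ref{lem:smoother} and \eqref{filterbounds} now give
\[
\Delta_i\le(1-p_0)\Delta_{i-1}+O_\prec\big(\tau^{-r}+\tau^{-\nu}\Delta_{i-1}\big).
\]
Hence for every $\iota>0$, w.o.p.\ $\Delta_i\le(1-p_0/2)\Delta_{i-1}+T^\iota\tau^{-r}$ for all $i\le m^2$. Finally $\Delta_0\le R$, and $(1-p_0/2)^{m^2}$ decays faster than every power of $T$.
\end{proof}

From now on $\Av$ is the average over the main stage, and functions inside it are evaluated at $x_t$. The next proposition is the core of the paper. It says that the learned losses have the Hessian of least squares, and noise variance at most $1/J$ in every direction.

\begin{proposition}\label{prop:key}
Uniformly over $\|g\|_+\le1$ and $\|g'\|_+\le1$,
\begin{align}
\Av[\Psi_t'(u_t)\,gg']&=\langle g,g'\rangle_\rho+O_\prec(\Omega^{-1}),\label{hessian}\\
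\Av[\Psi_t(u_t)^2g^2]&\le J^{-1}\|g\|_\rho^2+O_\prec(\Omega^2\tau^{-\nu}).\label{variance}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: a deterministic bound.} In every round, before the update,
\[
\tilde a_t\big(A(x_t)+\omega_tB(x_t)\big)\le0 .
\]
Indeed, if $\omega_t=0$, the bracket is nonnegative and $\tilde a_t=-1$. If $0<\omega_t<\Omega$, the bracket vanishes. If $\omega_t=\Omega$, the bracket is nonpositive and $\tilde a_t\ge0$. The choice of $\pi_t$ similarly gives
\[
\sum_jU_j(x_t)\tilde b_{t,j}\le\sum_jU_j(x_t)_+\,b_{t,j}=0 .
\]
Up to a factor 2, these are the cross terms in the increment of $\|A\|_{\Kt}^2+\|B\|_{\Kt}^2+\sum_j\|U_j\|_{\Kt}^2$. Moreover $|a_t|\le2m\Omega$ and $|b_{t,j}|\le6m^2\Omega^2$. At the end of the stage, each of the norms $\|A\|_{\Kt}$, $\|B\|_{\Kt}$, $\|U_j\|_{\Kt}$ is therefore at most $Cm^3\Omega^2\Lambda$, where $\Lambda^2=\sum_t\Kt(x_t,x_t)$.

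\emph{Step 2: testing against products.} Put $\widehat D=(\widehat L+\tau^{-1})^{1/2}$. We claim that
\begin{equation}\label{precond}
\widehat D^2\preceq2D^2\ \text{ w.o.p.},\qquad\Lambda/T'\prec\tau^{-\nu}.
\end{equation}
If $\widehat L=0$, the first statement is clear and $\Lambda/T'\le\tau/\sqrt{T'}\le C\tau^{1-r-\beta/2}$. Otherwise \eqref{empirical} gives $\frac12D^2\preceq\widehat D^2\preceq2D^2$ w.o.p. Then $\Kt(x_t,x_t)\le4\tau\|z_t\|_K^2$, and \eqref{F3} gives $\Lambda/T'\prec\sqrt{\tau^{1+\beta}/T}=\tau^{1/2-r}$. This proves \eqref{precond}.

The kernel $\Kt$ has the feature map $x\mapsto\widehat D^{-1}K_x\otimes\widehat D^{-1}K_x$, whose inner product with $\widehat Dg\otimes\widehat Dg'$ is $g(x)g'(x)$. So for all real numbers $\alpha_t$,
\[
\Big|\sum_t\alpha_tg(x_t)g'(x_t)\Big|\le\|\widehat Dg\|_K\|\widehat Dg'\|_K\Big\|\sum_t\alpha_t\Kt_{x_t}\Big\|_{\Kt}.
\]
Apply this to the expansions of $A$, $B$ and $U_{j_0}$, and use $a_t\le\tilde a_t$ and $b_{t,j_0}\le\tilde b_{t,j_0}$. With $\varrho=\Omega^2\tau^{-\nu}\le\Omega^{-1}$ we obtain, uniformly in $g$ and $g'$,
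\begin{equation}\label{three}
\Av[\tilde a_tgg']=O_\prec(\varrho),\qquad\Av[\omega_ta_tg^2]\le O_\prec(\varrho),\qquad\Av[b_{t,j_0}g^2]\le O_\prec(\varrho).
\end{equation}

\emph{Step 3: the noise class.} The function $q_{j_0}$ is even and Lipschitz, and $u_t=\delta(x_t)-\xi_t$. By \eqref{j0} and Proposition \ref{prop:pilot}, w.o.p.\ $\bar q_t:=\E[q_{j_0}(u_t)\mid\FF_{t-1},x_t]\ge J$ for all $t$. Since $\omega_t$ is chosen before $y_t$ is seen, \eqref{F2} applies to $\alpha_t=\omega_t^2(q_{j_0}(u_t)-\bar q_t)$ with vanishing conditional expectation. It gives
\begin{equation}\label{gain}
\Av[\omega_t^2q_{j_0}(u_t)g^2]\ge J\Av[\omega_t^2g^2]-O_\prec(\varrho).
\end{equation}
On the other hand, $\omega_t^2\sum_i\pi_{t,i}q_i\le2\omega_t\Psi_t'-\Psi_t^2$ by convexity of the square. Therefore
\[
\omega_t^2q_{j_0}(u_t)\le b_{t,j_0}+2\omega_ta_t+2\omega_t-\Psi_t(u_t)^2 .
\]
Multiply by $g(x_t)^2$, average, and use \eqref{three} and \eqref{gain}. Completing the square in $\omega_t$ yields
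\begin{equation}\label{key}
\Av\big[\Psi_t(u_t)^2g^2\big]+J\Av\big[(\omega_t-J^{-1})^2g^2\big]\le J^{-1}\Av[g^2]+O_\prec(\varrho).
\end{equation}
Together with \eqref{empirical}, this proves \eqref{variance}.

The second term on the left of \eqref{key} shows that the cap is rarely reached, namely $\Av[\mathbf 1_{\{\omega_t=\Omega\}}g^2]\prec\Omega^{-2}$. Since $|a_t-\tilde a_t|\le2m\Omega\,\mathbf 1_{\{\omega_t=\Omega\}}$, the Cauchy--Schwarz inequality gives $\Av[(a_t-\tilde a_t)gg']=O_\prec(\Omega^{-1})$. Now \eqref{hessian} follows from \eqref{three} and \eqref{empirical}.
\end{proof}

We can now decompose the error. Put
\[
\zeta_t=\Psi_t(\xi_t),\qquad M=\Av[\zeta_tK_{x_t}],\qquad M^\circ=\Av[\varsigma_t\zeta_tK_{x_t}].
\]
Then $|\zeta_t|\le m\Omega$. Since $\Psi_t$ is odd and chosen before $y_t$, symmetry gives $\E[\zeta_t\mid\FF_{t-1},x_t]=0$. By \eqref{F1},
\begin{equation}\label{crude}
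\|M\|_-+\|M^\circ\|_-\prec\Omega\tau^{-r},
\end{equation}
and the same holds for the partial sums of $M$ and $M^\circ$. Write $S_c=\sum_jc_jS_j$ and $H_c=\sum_jc_jH_j$.

\begin{proposition}\label{prop:decomp}
Uniformly in $c\in\mathcal C$,
\[
\big\|f_c-S_c(L)f_\rho-H_c(L)M\big\|_++\big\|f_c^\circ-H_c(L)M^\circ\big\|_+\prec\Omega^{-1}\tau^{-r}.
\]
\end{proposition}

\begin{proof}
Taylor's formula at $u_t$ gives $|\Psi_t(u_t)+\zeta_t-\Psi_t'(u_t)\delta(x_t)|\le m\Omega\,\delta(x_t)^2$. Define $E$ by $Lf_0-G=Lf_\rho+M+E$. For $\|g\|_+\le1$,
\[
|\langle E,g\rangle_K|\le\big|\langle\delta,g\rangle_\rho-\Av[\Psi_t'(u_t)\delta g]\big|+m\Omega\|\delta\|_\infty\Av[|\delta g|].
\]
By \eqref{hessian}, \eqref{empirical} and Proposition \ref{prop:pilot}, we get $\|E\|_-\prec(\Omega^{-1}+\Omega\tau^{-\nu})\tau^{-r}$.

Next, $|\Psi_t(u_t)+\zeta_t|\le m\Omega\|\delta\|_\infty$. So \eqref{F1}, with $\alpha_t=\varsigma_t(\Psi_t(u_t)+\zeta_t)$, gives $\|G^\circ+M^\circ\|_-\prec\Omega\tau^{-\nu-r}$.

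Apply Lemma \ref{lem:smoother} to $[f_0,G]$ with $f=f_\rho$, and to $[0,G^\circ]$ with $f=0$. In both cases $\Delta\prec\Omega\tau^{-r}$ by \eqref{crude}. The claim follows from \eqref{filterbounds}, from $\Omega\tau^{-\nu}\le\Omega^{-1}$ and from $\sum_j|c_j|\le m$.
\end{proof}

\section{Convergence Analysis}\label{sec:proofs}

We first record some properties of Pinsker's bound. Substituting the constraint in \eqref{pinsker} gives
\begin{equation}\label{identity}
\RR_\gamma(v)=R^2\mu^{2r-2\gamma}+v\sum_k\lambda_k^{-2\gamma}s_k^2 .
\end{equation}
The sum in that constraint has $O(\mu^{-\beta})$ nonzero terms, each at most $\mu^{-2r}$. For a large constant $C$ and small $\mu$, the number of eigenvalues in $[2\mu,C\mu]$ is of order $\mu^{-\beta}$. Hence, for $v\asymp1/T$,
\begin{equation}\label{order}
\mu\asymp\tau^{-1},\qquad\RR_\gamma(v)\asymp\tau^{2\gamma-2r}.
\end{equation}
Finally $\mu(v)$ increases with $v$, so that
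\begin{equation}\label{scaling}
\RR_\gamma(av)\le a\,\RR_\gamma(v)\qquad(a\ge1).
\end{equation}

\subsection{The Upper Bound}

We use the normalized norm $\|f\|_*=\tau^{-\gamma}\|f\|_\gamma\le\|f\|_+$ and its inner product. Write $X\doteq Y$ if $X-Y=O_\prec(\Omega^{-1}\tau^{-2r})$. For a function $H$ put
\[
V(H)=\frac1{T'}\Av\big[\zeta_t^2\,\|H(L)K_{x_t}\|_*^2\big].
\]

\begin{lemma}\label{lem:quad}
Uniformly over $c\in\mathbb R^m$ with $\sum_j|c_j|\le m+1$ and over $i\le m$,
\begin{gather}
\big\langle f_\rho-S_i(L)f_\rho,\,H_c(L)M\big\rangle_*\doteq0,\qquad
\|H_c(L)M\|_*^2\doteq V(H_c)\doteq\|H_c(L)M^\circ\|_*^2,\label{quad1}\\
V(H_c)\le\frac1{JT'}\sum_k(\tau\lambda_k)^{-2\gamma}S_c(\lambda_k)^2+O_\prec(\Omega^{-1}\tau^{-2r}).\label{quad2}
\end{gather}
In particular, $V(H_c)\prec\tau^{-2r}$.
\end{lemma}

\begin{proof}
The expressions in \eqref{quad1} are linear or quadratic in $c$. By polarization it suffices to treat $O(m^2)$ fixed vectors, so we fix $H=H_c$.

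Let $w_t$ be $\FF_{t-1}$-measurable with $\|w_t\|_*\le b$. By \eqref{filterbounds} and duality, the function $x\mapsto\langle w_t,H(L)K_x\rangle_*$ has $\|\cdot\|_+$-norm at most $m^3b$. Its mean square is thus at most $m^6b^2$, and its supremum is at most $m^3b\sqrt\tau$. Lemma \ref{lem:pinelis} gives
\[
\Av\big[\zeta_t\langle w_t,H(L)K_{x_t}\rangle_*\big]\prec\Omega T^{-1/2}b\le\Omega\tau^{-\nu-r}b .
\]
The choice $w_t=f_\rho-S_i(L)f_\rho$ proves the first statement.

Next let $w_t=H(L)M_{t-1}$, where $M_{t-1}$ is the part of $M$ accumulated before round $t$. Then the last average equals $\frac12(\|H(L)M\|_*^2-V(H))$. Replace $w_t$ by zero when its norm exceeds $b=T^\iota\Omega\tau^{-r}$. By \eqref{crude}, w.o.p.\ this changes nothing. Since $\Omega^2\tau^{-\nu}\le\Omega^{-1}$, we obtain $\|H(L)M\|_*^2\doteq V(H)$. The same argument with $\varsigma_t\zeta_t$ in place of $\zeta_t$ treats $M^\circ$.

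For \eqref{quad2}, expand
\[
T'\,V(H_c)=\sum_k\ell_k\Av[\zeta_t^2\phi_k^2],\qquad\ell_k=(\tau\lambda_k)^{-2\gamma}S_c(\lambda_k)^2\le m^6\min\{1,\tau\lambda_k\}.
\]
By \eqref{dimension}, $\sum_k\ell_k\prec\tau^\beta$. We split the sum at $\tau\lambda_k=\vartheta:=\tau^{-\nu/2}$.

Since $|\zeta_t^2-\Psi_t(u_t)^2|\le2m^2\Omega^2\|\delta\|_\infty$, bound \eqref{variance} also holds with $\zeta_t^2$ in place of $\Psi_t(u_t)^2$. If $\tau\lambda_k\ge\vartheta$, then $\|\phi_k\|_+^2\le2/\vartheta$. Uniformly in such $k$, therefore,
\[
\Av[\zeta_t^2\phi_k^2]\le J^{-1}+O_\prec(\Omega^2\tau^{-\nu/2})\le J^{-1}+O_\prec(\Omega^{-1}).
\]
For the remaining indices let $Y=\sum_{\tau\lambda_k<\vartheta}\tau\lambda_k\phi_k^2$. Then $0\le Y\le\tau$, and \eqref{dimension} with $s=\tau/\vartheta$ gives $\E Y\le C\tau^\beta\vartheta^{1-\beta}=C\tau^\beta\Omega^{-3}$. By \eqref{F3}, these indices contribute at most $m^8\Omega^2\Av[Y]\prec\Omega^{-1}\tau^\beta$. As $\tau^\beta/T=\tau^{-2r}$, the lemma follows.
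\end{proof}

Next we show that the available filters approximate Pinsker's. For a function $\chi$ on $(0,\tau]$ put
\[
\mathcal Q(\chi)=R^2\sup_{0<u\le\tau}u^{2r-2\gamma}\chi(u)^2+\frac{\tau^{-\beta}}J\sum_k(\tau\lambda_k)^{-2\gamma}\big(1-\chi(\tau\lambda_k)\big)^2,
\]
and let $\chi_c(u)=1-S_c(u/\tau)$.

\begin{lemma}\label{lem:approx}
We have $\inf_{c\in\mathcal C}\mathcal Q(\chi_c)\le(1+o(1))\,\tau^{2r-2\gamma}\,\RR_\gamma(1/(JT))$.
\end{lemma}

\begin{proof}
Let $u_0=\tau\mu(1/(JT))$ and $\varphi(u)=\min\{1,(u_0/u)^{r-\gamma}\}$. By \eqref{identity} and \eqref{order}, $u_0$ stays in a compact subset of $(0,\infty)$, and
\[
\mathcal Q(\varphi)=\tau^{2r-2\gamma}\RR_\gamma(1/(JT))\asymp1 .
\]
Fix $\iota\in(0,1)$ and put $\varphi_1(u)=\varphi(u)\min\{1,(2-\iota u)_+\}$. At most $C(\iota\tau)^\beta$ eigenvalues satisfy $\tau\lambda_k>1/\iota$. Thus $\mathcal Q(\varphi_1)\le\mathcal Q(\varphi)+C\iota^\beta$.

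With $z=e^{-u}$, consider $P(z)=u\varphi_1(u)/(1-z)$. It vanishes near $z=0$ and equals $-\log z/(1-z)$ near $z=1$. Hence $P(z)=z+z(1-z)P_1(z)$, where $P_1$ is continuous on $[0,1]$ and depends continuously on $u_0$ in the uniform norm. By the Weierstrass theorem and compactness, there is a polynomial $p_1$ with $|p_1-P_1|\le\iota$, taken from a finite list that does not depend on $T$.

The polynomial $p(z)=z+z(1-z)p_1(z)$ satisfies $p(0)=0$ and $p(1)=1$. Its coefficient vector $c$ therefore lies in $\mathcal C$ for large $T$. Also
\[
\Big|\frac{1-e^{-u}}u\,p(e^{-u})-\varphi_1(u)\Big|\le\iota\,ue^{-u}.
\]
By \eqref{filter}, $\chi_c(u)$ is the first term on the left with $e^{-u}$ replaced by $(1-u/n)^n$. Since $0\le e^{-u}-(1-u/n)^n\le u^2e^{-u}/n$ for $0\le u\le n$, we get $|\chi_c(u)-\varphi_1(u)|\le2\iota ue^{-u}$ for large $T$. The triangle inequality and \eqref{dimension} give $\mathcal Q(\chi_c)^{1/2}\le\mathcal Q(\varphi_1)^{1/2}+C\iota$. As $\iota$ is arbitrary, the proof is complete.
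\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $c\in\mathcal C$ define
\[
N(c)=\|f_\rho-S_c(L)f_\rho\|_*^2+V(H_c),\qquad N'(c)=\|S_m(L)f_\rho-S_c(L)f_\rho\|_*^2+V(H_c).
\]
By \eqref{filterbounds} and Lemma \ref{lem:quad}, all bias and noise terms below have $\|\cdot\|_*$-norm $O_\prec(\tau^{-r})$. So Proposition \ref{prop:decomp} and \eqref{quad1} give, uniformly in $c$,
\begin{align*}
\|f_c-f_\rho\|_*^2&\doteq N(c),\\
\|f_c-f_m\|_*^2&\doteq\|S_m(L)f_\rho-S_c(L)f_\rho\|_*^2+V(H_c-H_m),\\
2\langle f_c^\circ,f_m^\circ\rangle_*-\|f_m^\circ\|_*^2&=\|f_c^\circ\|_*^2-\|f_c^\circ-f_m^\circ\|_*^2\doteq V(H_c)-V(H_c-H_m).
\end{align*}
The functions $f_c-f_m$, $f_c^\circ$ and $f_m^\circ$ have $\|\cdot\|_+$-norm $O_\prec(\Omega\tau^{-r})$. If $\gamma=0$, then by \eqref{empirical} the use of the empirical inner product changes \eqref{criterion} by only $O_\prec(\Omega^2\tau^{-\nu-2r})$.

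For both values of $\gamma$, it follows that $\tau^{-2\gamma}$ times the criterion, minus the constant $\|f_m^\circ\|_*^2$, is $\doteq N'(c)$. Thus $N'(\hat c)\doteq\min_cN'(c)$. By the triangle inequality and \eqref{filterbounds},
\[
\big|N(c)^{1/2}-N'(c)^{1/2}\big|\le\|f_\rho-S_m(L)f_\rho\|_*\le Cm^{1/2-r}\tau^{-r}.
\]
Hence, w.o.p.\ and with a deterministic remainder,
\[
\|\hat f-f_\rho\|_*\le\min_{c\in\mathcal C}N(c)^{1/2}+o(\tau^{-r}).
\]
Assumption \ref{ass:source} and \eqref{quad2} give $N(c)\le(T/T')\tau^{-2r}\mathcal Q(\chi_c)+O_\prec(\Omega^{-1}\tau^{-2r})$. By Lemma \ref{lem:approx} and \eqref{order}, w.o.p.
\[
\|\hat f-f_\rho\|_\gamma^2\le(1+o(1))\,\RR_\gamma(1/(JT)).
\]

It remains to bound the error on the exceptional event. The operator $1-\eta K_x\otimes K_x$ is a contraction, so \eqref{smoother} gives $\|g_t\|_K\le\eta t(\|h\|_\infty+\|G\|_K)$. For all data, therefore, $\|f_0\|_K\le8m\tau$ and $\|\hat f\|_K\le T^3$. The exceptional event thus contributes $O(T^{-b})$ to the expectation, for every $b$.
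\end{proof}

\subsection{The Lower Bound and Duality}

We use the van Trees inequality \cite{GL} in the following form. Let a real parameter have a smooth, compactly supported prior density with Fisher information $I_0$. Let the likelihood be absolutely continuous in the parameter, with constant Fisher information $I_1$. Then every estimator has Bayes mean square error at least $1/(I_0+I_1)$.

\begin{proposition}\label{prop:lower}
Let the noise be i.i.d.\ with a known law $F$, independent of the inputs, and let $I(F)<\infty$. Then
\[
\inf_{\tilde f}\sup_{f_\rho\in\Theta}\E\|\tilde f-f_\rho\|_\gamma^2\ge(1-o(1))\,\RR_\gamma\Big(\frac1{I(F)T}\Big).
\]
\end{proposition}

\begin{proof}
Take $v=1/(I(F)T)$ in \eqref{pinsker} and put $\sigma_k^2=vs_k/(1-s_k)$. Fix $\iota\in(0,1)$. A smooth truncation of the normal density gives a compactly supported law with second moment at most $1$ and Fisher information at most $1+\iota$. Let $Z_k$ be independent with this law, and use the prior
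\[
f_\rho=\sum_k\theta_k\phi_k,\qquad\theta_k=\sqrt{1-\iota}\,\sigma_kZ_k .
\]
Given the other coefficients, the sample has Fisher information $TI(F)\|\phi_k\|_\rho^2=1/v$ about $\theta_k$. For $s_k>0$, the Bayes risk for $\theta_k$ is therefore at least
\[
\Big(\frac1v+\frac{1+\iota}{(1-\iota)\sigma_k^2}\Big)^{-1}\ge\frac{1-\iota}{1+\iota}\,vs_k .
\]
Summing with weights $\lambda_k^{-2\gamma}$, the Bayes risk of every estimator is at least $\frac{1-\iota}{1+\iota}\RR_\gamma(v)$.

The numbers $\lambda_k^{-2r}\sigma_k^2$ sum to $R^2$, and each is at most $v\mu^{-2r}\le C\tau^{-\beta}$. By Hoeffding's inequality, the prior probability of $f_\rho\notin\Theta$ is at most $\exp(-c_\iota\tau^\beta)$ for some $c_\iota>0$.

Projection onto the closed convex set $\Theta$ does not increase the maximal risk, so we may assume $\tilde f\in\Theta$. The loss is then bounded on the support of the prior, uniformly in $T$. The event $f_\rho\notin\Theta$ thus contributes $o(\RR_\gamma(v))$ to the Bayes risk. Letting $\iota\to0$ finishes the proof.
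\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We first show that $I_\DD(\PP)\ge I_*>0$. By \cite[Chapter 4, Theorem 4.2]{Huber81}, after optimizing over multiples of the test function,
\begin{equation}\label{variational}
I(F)=\sup_{\psi\in C_c^\infty(\mathbb R)}\int(2\psi'-\psi^2)\,dF .
\end{equation}
We use this formula to define $I$ for sub-probability measures. It is then subadditive and positively homogeneous. For symmetric $F$, the supremum may be restricted to odd $\psi$.

Let $\overline\PP$ be the set of measures $(1-\varepsilon)F+\varepsilon F'$ with $F\in\PP_0$ and $F'$ symmetric of mass at most one. This set is convex and vaguely compact. The integral in \eqref{variational} is affine and continuous in $F$, and concave in $\psi$. Under these conditions Fan's minimax theorem \cite{Fan} allows us to exchange the minimum and the supremum. Since $\DD$ is complete and $\PP\subset\overline\PP$,
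\[
I_\DD(\PP)\ge\sup_{\psi\text{ odd}}\,\min_{F\in\overline\PP}\int(2\psi'-\psi^2)\,dF=\min_{F\in\overline\PP}I(F).
\]
Given $F\in\overline\PP$, add its missing mass as a multiple of $N(0,s^2)$. The result lies in $\PP$ and has information at most $I(F)+s^{-2}$. Letting $s\to\infty$ shows that the last minimum equals $I_*$.

If $I(F)=0$, then $\int\psi'dF=0$ for every test function. Applying this to $s\psi(\cdot/s)$ with $\psi'(0)=1$ and letting $s\to\infty$ gives $F(\mathbb R)=0$. Every member of $\overline\PP$ has mass at least $1-\varepsilon$, so $I_*>0$.

Now suppose $I_*<\infty$. Theorem \ref{thm:upper} applies with every $J<I_*$. Letting $J\uparrow I_*$ and using \eqref{scaling}, we obtain
\[
\sup_{\Theta,\PP}\E\|\hat f-f_\rho\|_\gamma^2\le(1+o(1))\,\RR_\gamma(1/(I_*T)).
\]
Conversely, for $\iota>0$ choose $F\in\PP$ with $I(F)\le(1+\iota)I_*$. By Proposition \ref{prop:lower} and \eqref{scaling}, i.i.d.\ noise with law $F$ forces every estimator to have maximal risk at least $(1-o(1))(1+\iota)^{-1}\RR_\gamma(1/(I_*T))$. Since $\iota$ is arbitrary, both the general and the i.i.d.\ statements follow.
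\end{proof}

\end{document}
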